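\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\Toff}{T_{\mathrm{off}}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lazy}{\textsc{LazyOnline}}
\newcommand{\Eager}{\textsc{EagerOnline}}
\newcommand{\Fast}{\textsc{FastOnline}}
\newcommand{\Static}{\textsc{StaticPlan}}
\newenvironment{algo}[1]{\par\medskip\hrule\smallskip\noindent ALGORITHM #1\par\smallskip\hrule\smallskip\setlength{\parindent}{0pt}}{\par\smallskip\hrule\medskip}
\allowdisplaybreaks

\begin{document}

\title{Online Energy Harvesting Over Directed Networks: A Tight Input-Dependent Competitive Ratio, Approached In Almost-Linear Time For Polynomially Bounded Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
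\maketitle

\begin{abstract}
A source has to deliver a file to a destination as early as possible over a directed network with $m$ edges. The nodes harvest energy that arrives arbitrarily, and store it in unlimited batteries. For acyclic networks with orthogonal links, Vaze and Pillai gave a $(2+\delta)$-competitive online algorithm, built on a nonlinear max-flow routine with no bound on its running time. The worst-case constant $2$ cannot be reduced, and we strengthen the result in the remaining respects. We give an online algorithm whose ratio on every feasible input is at most $2-\varphi$, where $\varphi\in(0,1]$ is an explicit measure of how early the energy becomes usable. The dependence on $\varphi$ is optimal, even among randomized algorithms. For full-duplex nodes, unit-gain Gaussian links and parameters polynomially bounded in $m$, we achieve the ratio $2-\varphi+\delta$ deterministically with $O(N)+m^{1+o(1)}\delta^{-5}$ arithmetic operations in total, where $N$ is the number of energy arrivals. All energy constraints are met exactly. The network may have cycles, and the links into a node may interfere as a Gaussian multiple access channel.
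\end{abstract}

\section{Introduction}
A node powered by energy harvesting (EH) has to choose its transmission rate without knowing how much energy it will receive later. Fast transmission uses energy inefficiently, while slow transmission adds delay. In a network there is a further risk, since data may be sent to a relay that never harvests enough to forward it.

In this paper, we study the \emph{delay-minimization} problem, in which a file of known size is to be moved from a source to a destination over a directed network of EH nodes in the least time. The arrival times and amounts of energy are arbitrary. An online algorithm learns them causally, and its competitive ratio compares its completion time with the optimal offline completion time $\Toff$.

For a single link, the offline problem was solved by Yang and Ulukus \cite{YU}. Vaze \cite{Vaze} gave a $2$-competitive algorithm that re-optimizes for the remaining data and energy at each arrival. Satpathi, Nagda and Vaze \cite{SNV} also let the receiver harvest, and obtained a ratio strictly below $2$ on each input. Rezaee, Mirmohseni and Aref \cite{RMA} included data arrivals. No deterministic algorithm has a worst-case ratio below $2$ \cite{SNV,ZZN}.

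The closest work, and the best result we know of for networks, is by Vaze and Pillai \cite{VP}. Their algorithm \Lazy{} is $(2+\delta)$-competitive on a directed acyclic graph (DAG) with orthogonal links. It stays silent until a time $t$ at which the stored energy can deliver the file in $t$ further time units, and then transmits at constant powers. It therefore takes about $2\Toff$ even when all the energy is present at time $0$. To find $t$, it repeatedly solves a max-flow problem with logarithmic link rates and a power budget at each node. The methods in \cite{VP} for that problem come with convergence theorems for two-layer and layer-connected networks, but with no bound on the number of iterations. Interference is treated there for layered networks.

This max-flow problem is a convex program \cite{XJB,DAE}, so general convex optimization solves it to high accuracy in polynomial time. Much faster methods exist for related problems, but they do not apply directly. The almost-linear time flow algorithm of \cite{CKLPPS} needs costs that separate over edges, whereas a battery couples all the edges leaving a node. Approximation schemes such as \cite{Young,CGS} allow coupling, but lose a factor $1+\eps$ in the resources or in the amount delivered. Here such a loss can make the delivery impossible (Remark~\ref{rem:exact}). To our knowledge, no almost-linear time algorithm with any finite competitive ratio was known.

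Our approach rests on two ideas. The first is that each constant-power plan can be charged only for the fraction of the file that it delivers. An online algorithm may then switch plans freely, and may compute each new plan as though no energy had been spent. The second is to split the energy of a transmission into a linear part, which is independent of the speed, and an excess, which shrinks when the transmission is slowed down. We enforce the linear part exactly through arc capacities, and compare the excess only approximately with the unused capacity. The approximation error is then paid for in time alone.

We obtain the following results.
\begin{itemize}
\item Let $\tau(t)$ be the time needed to send the whole file with the energy harvested up to time $t$, and let $\varphi=\int_0^{\Toff}dt/\tau(t)\in(0,1]$. Given an exact max-flow solver, our online algorithm finishes by $(2-\varphi)\Toff$, and never later than \Lazy{} (Theorem~\ref{thm:eager}). No randomized algorithm has a better dependence on $\varphi$, even on two-hop DAGs (Theorem~\ref{thm:lower}).
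\item For unit-gain Gaussian links and polynomially bounded parameters, the ratio $2-\varphi+\delta$ is achieved with $O(N)+m^{1+o(1)}\delta^{-5}$ operations over the whole run (Theorem~\ref{thm:fast}). For fixed $\delta$, this is almost linear in the size of the input. The dependence on $1/\delta$ is polynomial, whereas the line search of \cite{VP} makes $O(\log(1/\delta))$ max-flow calls.
\item Both upper bounds hold for full-duplex nodes on every directed graph, with Gaussian multiple access interference at the receivers. Without the running time bound, and up to an arbitrarily small additive delay, the first also holds for half-duplex nodes and general interference (Section~\ref{sec:general}).
\end{itemize}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:online} gives the online algorithms and the lower bound. Section~\ref{sec:flow} turns the max-flow problem into a circulation problem, which is solved in Section~\ref{sec:solver}. Section~\ref{sec:conc} concludes.

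\section{System Model and Objectives}\label{sec:model}
Let $G=(V,E)$ be a directed graph with $m$ edges and no isolated nodes. No edge enters the source $s$ or leaves the destination $d$. The sets of edges entering and leaving node $v$ are $I_v$ and $O_v$. For a vector $x$ indexed by edges, we write $x(S)=\sum_{e\in S}x_e$. Data is measured in nats, and the file has size $B>0$.

The edges are partitioned into \emph{channels}, and all edges of a channel enter the same node. Different channels are orthogonal. The rates $r_e(t)\ge0$ and powers $P_e(t)\ge0$ on a channel $C$ must lie in the Gaussian multiple access region
\begin{equation}\label{eq:mac}
r(S)\le\ln(1+P(S)),\qquad S\subseteq C .
\end{equation}
The model of \cite{VP} is the case where $G$ is acyclic and every channel is a single edge. As in \cite{VP}, nodes are full-duplex, batteries and buffers are unlimited, and a central controller sees the energy arrivals as they occur.

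The input $\sigma$ is a finite sequence of $N$ energy arrivals. Let $A_v(t)$ be the energy that has arrived at $v$ in $[0,t]$, and let $A(t)=(A_v(t))_{v\in V}$. With $B_e(t)=\int_0^t r_e$, the delay-minimization problem is to minimize $T$ subject to \eqref{eq:mac} and, for all $t\le T$,
\begin{align}
&\sum_{e\in I_v}B_e(t)\ge\sum_{e\in O_v}B_e(t),\quad v\ne s,d,\label{eq:data}\\
&\sum_{e\in O_s}B_e(T)=\sum_{e\in I_d}B_e(T)=B,\label{eq:total}\\
&\sum_{e\in O_v}\int_0^tP_e\le A_v(t),\quad v\in V.\label{eq:energy}
\end{align}
We consider only inputs for which this problem is feasible. Averaging rates and powers between consecutive arrivals preserves the constraints, so by compactness the minimum $\Toff=\Toff(\sigma)>0$ is attained.

The competitive ratio of an online algorithm on a class of inputs is the supremum, over that class, of its completion time divided by $\Toff$. For a randomized algorithm, the input is fixed in advance and we use the expected completion time. Computation does not consume transmission time. We measure it separately, by the number of real arithmetic operations, counting $\exp$ and $\ln$ as operations.

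\section{Online Algorithm and Competitive Ratio}\label{sec:online}
We begin with the static problem that the online algorithms solve.

\begin{definition}
A \emph{plan} of duration $T$ for an energy vector $A$ consists of an $s$--$d$ flow $x\ge0$ of value $B$ and edge energies $q\ge0$, such that $q(O_v)\le A_v$ for all $v$, and
\begin{equation}\label{eq:plan}
x(S)\le T\ln\bigl(1+q(S)/T\bigr)
\end{equation}
for every subset $S$ of a channel. The least duration of a plan for $A$ is $\tau(A)$, with $\tau(A)=\infty$ if there is no plan.
\end{definition}

A plan stays valid if $A$ or $T$ is increased. To \emph{run} it means to use the rates $x_e/T$ and powers $q_e/T$. This delivers a fraction $1/T$ of the file per unit time, which we call its \emph{speed}. The function $\tau(t):=\tau(A(t))$ is non-increasing, and we define
\begin{equation}\label{eq:phi}
\varphi=\varphi(\sigma)=\int_0^{\Toff}\frac{dt}{\tau(t)} .
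\end{equation}
The second part of the next lemma is the averaging argument of \cite[Lemma 1]{VP}.

\begin{lemma}\label{lem:tau}
For all $t$, $\tau(t)\ge\Toff-t$. If $t^-$ is the last arrival time strictly before $\Toff$, then $\tau(t)\le\Toff$ for all $t\ge t^-$.
\end{lemma}
\begin{proof}
Waiting until $t$ and then running a shortest plan for $A(t)$ is feasible, which gives the first claim. For the second, let $x_e$ and $q_e$ be the total data and energy on edge $e$ in an optimal offline schedule. By \eqref{eq:total}, the surpluses in \eqref{eq:data} at time $\Toff$ sum to zero. Each of them is therefore zero, and $x$ is a flow of value $B$. Jensen's inequality applied to \eqref{eq:mac} gives \eqref{eq:plan} with $T=\Toff$. Letting $t\uparrow\Toff$ in \eqref{eq:energy} gives $q(O_v)\le A_v(t^-)$.
\end{proof}

\begin{lemma}\label{lem:switch}
Suppose that at each time $t$ a schedule is either silent or runs a plan for $A(t)$, and that it stops once $B$ nats are delivered. Then it is feasible.
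\end{lemma}
\begin{proof}
The constraints \eqref{eq:mac} and flow conservation hold at every instant. Let $D(t')$ be the duration of the plan used at time $t'$, with $D(t')=\infty$ during silence. The total power of node $v$ at that time is at most $A_v(t')/D(t')$. Hence the energy it spends by time $t$ is at most
\[
A_v(t)\int_0^t\frac{dt'}{D(t')}\le A_v(t),
\]
because the integral is the fraction of the file delivered.
\end{proof}

\begin{algo}{\Eager}
\textbf{Step I:} At each arrival time $t$ with $\tau(t)<\infty$, compute a shortest plan for $A(t)$ and switch to it.

\textbf{Step II:} Stop when $B$ nats have been delivered.
\end{algo}

\begin{theorem}\label{thm:eager}
On every feasible input, $0<\varphi\le1$, and \Eager{} is feasible and finishes at a time
\[
H\le\min\Bigl\{(2-\varphi)\Toff,\ \inf_{t\ge0}\,\bigl(t+\tau(t)\bigr)\Bigr\}.
\]
\end{theorem}
\begin{proof}
Feasibility follows from Lemma~\ref{lem:switch}, and $H$ is determined by $\int_0^Hdt/\tau(t)=1$. Since $\tau$ is non-increasing, $H\le t+\tau(t)$ for every $t$. Since $H\ge\Toff$, we have $\varphi\le1$. Lemma~\ref{lem:tau} gives $\varphi\ge1-t^-/\Toff>0$. At time $\Toff$ a fraction $1-\varphi$ of the file remains, and from then on the speed is at least $1/\Toff$.
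\end{proof}

\Lazy{} waits until some time $t$ and then runs a single plan for $A(t)$, so it never finishes before \Eager. If all the energy arrives at time $0$, then $\varphi=1$ and \Eager{} matches the offline optimum. In general $\varphi\ge\Toff/\tau(0)$.

\subsection{Lower bound}
We next show that the integral \eqref{eq:phi} is the right correction to the constant $2$. The construction approximates any non-decreasing speed profile $1/\tau(t)$ with values in $[0,1/\Toff]$.

\begin{theorem}\label{thm:lower}
Let $0\le w_1\le\dots\le w_k<1$ and $\rho\ge2$. Put $k(t)=|\{i:w_i\le t\}|$ and $\varphi_0=\frac1k\sum_i(1-w_i)$. There is a two-hop DAG with orthogonal links, and a finite set of inputs with $\Toff=1$ and a common function $\tau$ satisfying
\begin{equation}\label{eq:profile}
\frac{k(t)}k\le\frac1{\tau(t)}\le\frac{\rho}{\rho-1}\cdot\frac{k(t)}k ,
\end{equation}
such that every randomized online algorithm has expected completion time at least $2-\varphi_0-2/\rho$ on one of these inputs.

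Consequently, for each $\varphi_0\in(0,1]$, the best ratio that can be guaranteed on all networks for inputs with $\varphi\ge\varphi_0$ is exactly $2-\varphi_0$.
\end{theorem}
\begin{proof}
Let $B=k\rho$, and give the source energy $A_s=k(\ee^\rho-1)$ at time $0$. Join $s$ to $d$ through $n\ge k+kA_s$ parallel relays. An input is an ordered choice of $k$ distinct relays. The $i$-th of them receives energy $\max\{A_s,\ee^{\rho/(1-w_k)}\}$ at time $w_i$, and no other energy arrives.

Offline, the source sends at rate $\rho$ to each chosen relay during $[0,1]$, and the $i$-th relay forwards at rate $\rho/(1-w_i)$ during $[w_i,1]$. In a time $T<1$, the $k$ useful source links carry at most $kT\ln(1+A_s/(kT))<B$ nats. Thus $\Toff=1$.

By symmetry, all these inputs have the same $\tau$. Using $k(t)$ relays at rate $\rho$ gives the left inequality in \eqref{eq:profile}. The tangent to the logarithm at $\ee^\rho$ gives $\ln(1+P)\le\rho+P\ee^{-\rho}$. Hence source links that are used for a total time $\Lambda$, summed over the links, carry at most
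\begin{equation}\label{eq:tangent}
\rho\Lambda+A_s\ee^{-\rho}\le\rho\Lambda+k
\end{equation}
nats. Taking $\Lambda=k(t)\tau(t)$ when $\tau(t)<\infty$ gives the right inequality in \eqref{eq:profile}.

Now choose the input uniformly at random. Let $X$ be the total data sent to the chosen relays before they receive their energy. Fix the coins of the algorithm and the first $i-1$ relays. Its behaviour before $w_i$ is then determined, while the $i$-th relay is uniform among more than $n-k$ candidates. The expected energy spent on the link to that relay before $w_i$ is thus at most $A_s/(n-k)\le1/k$. Since $\ln(1+P)\le P$, we get $\mathbb E X\le1$.

If the algorithm finishes at time $T\ge1$, then \eqref{eq:tangent} gives
\[
k\rho\le X+\rho\sum_i(T-w_i)+k .
\]
Here $\sum_i(T-w_i)=k(T-1+\varphi_0)$, so $\mathbb E T\ge2-\varphi_0-2/\rho$. Finally, \eqref{eq:profile} implies $\varphi\ge\varphi_0$. Letting $\rho\to\infty$ and applying Theorem~\ref{thm:eager} proves the last claim.
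\end{proof}

\subsection{Almost-linear time implementation}
\Eager{} needs an exact optimization at every arrival. We replace it by a routine $\Static(A,T,\eps)$, which either returns a plan of duration $(1+\eps)T$ for $A$ or correctly reports that $\tau(A)>T$. Theorem~\ref{thm:static} below shows that one call costs $m^{1+o(1)}\eps^{-4}$ operations when the parameters are polynomially bounded.

\begin{algo}{\Fast}
\textbf{Step I:} Set $\eps=\delta/12$ and $T=U/\eps$, and start silent.

\textbf{Step II:} At each check time $t_i=(1+\eps)^i\eps/U$, $i\ge0$, do the following. While $T\ge\eps/U$ and $\Static(A(t_i),T,\eps)$ returns a plan, switch to that plan and replace $T$ by $T/(1+\eps)$.

\textbf{Step III:} Stop when $B$ nats have been delivered.
\end{algo}

\begin{theorem}\label{thm:fast}
Suppose that $B$, $\Toff$ and all nonzero values $A_v(t)$ lie in $[1/U,U]$ for a known $U=m^{O(1)}$, and let $\delta\in[1/U,1]$. Then \Fast{} is a deterministic online algorithm that satisfies \eqref{eq:mac}--\eqref{eq:energy}, finishes by time $(2-\varphi+\delta)\Toff$, and uses $O(N)+m^{1+o(1)}\delta^{-5}$ operations in total.
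\end{theorem}
\begin{proof}
Feasibility follows from Lemma~\ref{lem:switch}. Once a plan has been found, the current plan has duration $(1+\eps)^2T$, so the speed never decreases. We may assume that the algorithm is unfinished at time $(1+\eps)\Toff$. If $T<\eps/U$ by then, the rest of the file takes at most $(1+\eps)^2\eps\Toff$. The total time is then at most $(1+3\eps)\Toff$, which suffices.

Otherwise, let $t\in[\eps/U,\Toff]$. Some check time $t_i$ lies in $[t,(1+\eps)t]$, and that check ended with $\tau(t)\ge\tau(t_i)>T$. At that point either there was no plan and $1/\tau(t)<\eps/U$, or the plan had duration at most $(1+\eps)^2\tau(t)$. In both cases, the speed at time $(1+\eps)t$ is at least
\[
\frac1{(1+\eps)^2}\Bigl(\frac1{\tau(t)}-\frac\eps U\Bigr).
\]
By Lemma~\ref{lem:tau}, $\int_0^{\eps/U}dt/\tau(t)\le\eps/(1-\eps)\le2\eps$. Integrating over $t$, the fraction delivered by time $(1+\eps)\Toff$ is therefore at least $(\varphi-3\eps)/(1+\eps)\ge\varphi-4\eps$.

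Since $\tau(\Toff)\le\Toff\le U$, the case $t=\Toff$ also shows that a plan of duration at most $(1+\eps)^2\Toff$ is then in use. The completion time is at most
\[
(1+\eps)^2(2-\varphi+4\eps)\Toff\le(2-\varphi+12\eps)\Toff .
\]

The algorithm ends by time $3U$, so there are $O(\eps^{-1}\log(U/\eps))$ checks, each with at most one unsuccessful call. The number of successful calls obeys the same bound, since each reduces $T$. Maintaining $A(t)$ costs $O(1)$ per arrival, and Theorem~\ref{thm:static} completes the proof.
\end{proof}

\subsection{Half-duplex nodes and general interference}\label{sec:general}
Replace \eqref{eq:mac} by the condition that $(r(t),P(t))$ lies in an arbitrary fixed set containing the origin. This covers half-duplex nodes, unequal gains and any time-invariant interference. Define $\tau(A)$ as the optimal completion time when the energy $A$ is present at time $0$ and nothing arrives later. We assume that the optimal times are positive, and attained when finite. The bound $\tau(\Toff)\le\Toff$ is then immediate.

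\begin{lemma}
In this model, given optimal schedules for the static problems, there is for each $\zeta>0$ an online algorithm that finishes by time $(2-\varphi)\Toff+2\zeta$.
\end{lemma}
\begin{proof}
Compress the time axis of an optimal schedule for $A$ by a factor $\lambda$, keeping its rates and powers. The result delivers $\lambda B$ nats in time $\lambda\tau(A)$ with energy at most $\lambda A$. In the slot $[i\zeta,(i+1)\zeta)$, run such a copy for $A(i\zeta)$. Take $\lambda$ to be the smaller of $\zeta/\tau(i\zeta)$ and the remaining fraction of the file.

These factors sum to at most $1$, so \eqref{eq:energy} holds as in Lemma~\ref{lem:switch}. By time $(i+1)\zeta$, the fraction delivered is at least $\min\{1,\int_0^{i\zeta}dt/\tau(t)\}$. The algorithm thus ends by $H+2\zeta$, where $\int_0^Hdt/\tau(t)=1$. As $\zeta$ is arbitrary, $H\ge\Toff$. Then $H\le(2-\varphi)\Toff$ follows as in Theorem~\ref{thm:eager}.
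\end{proof}

We claim no running time bound in this generality, and return to the model \eqref{eq:mac} for the rest of the paper.

\section{Max-Flow Problem}\label{sec:flow}
The max-flow problem of \cite{VP} asks for the largest $s$--$d$ rate under given node powers. A plan of duration $T$ for $A$ exists exactly when this rate, under the powers $A_v/T$, is at least $B/T$.

\begin{rem}\label{rem:exact}
The energy constraints cannot be relaxed by a constant factor. Take a bipartite graph with $k$ nodes on each side, directed from left to right. Join $s$ to the left side and the right side to $d$, with all links orthogonal. Let $B=k$ and $A_s=k+\frac12$, and give each relay energy $1+\frac1{2k}$. A perfect matching yields a plan of duration $2k$. If there is none, then by K\H{o}nig's theorem $k-1$ relays separate $s$ from $d$. Each nat costs at least one unit of energy, so these relays forward fewer than $k$ nats. Deciding whether $\tau(A)$ is finite thus includes the perfect matching problem.
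\end{rem}

Fix $A$, $T$ and $\eps\le1/10$. Let $R\ge\max\{100,2m,1/\eps\}$ be such that $B$, $T$ and all nonzero $A_v$ lie in $[1/R,R]$, and put $\xi=R^{-6}$. Delete every node $v\ne d$ with $A_v=0$, and then every node and edge that is on no $s$--$d$ walk. This does not change $\tau(A)$, because flow around a cycle can be removed from a plan. If no walk remains, $\tau(A)=\infty$.

We first describe a channel as a supply of \emph{levels} $u\ge0$, where a nat sent at level $u$ costs energy $\ee^u$. This is the rate-splitting and polymatroid description of the multiple access region \cite{RU,TH}. We include a proof of the form that we need.

\begin{lemma}\label{lem:levels}
Vectors $x,q\ge0$ satisfy \eqref{eq:plan} on a channel $C$ if and only if there are functions $\theta_e\ge0$ on $[0,\infty)$ with $\sum_{e\in C}\theta_e\le1$ and
\[
x_e=T\int\theta_e(u)\,du,\qquad q_e\ge T\int\theta_e(u)\ee^u\,du .
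\]
They can be chosen to vanish for $u>x(C)/T$.
\end{lemma}
\begin{proof}
By scaling, take $T=1$. Given such functions, $\sum_{e\in S}\theta_e$ takes values in $[0,1]$ and has integral $x(S)$. Since $\ee^u$ is increasing, $q(S)\ge\int_0^{x(S)}\ee^udu=\ee^{x(S)}-1$, which is \eqref{eq:plan}.

Conversely, assume \eqref{eq:plan}. For an ordering $\pi$ of $C$, give the edges consecutive intervals of lengths $x_e$ starting at $0$, and let $\theta_e^\pi$ be their indicators. The resulting energies satisfy $q^\pi(S)=\ee^{x(S)}-1\le q(S)$ for every prefix $S$ of $\pi$. For any weights $\mu\ge0$, order the edges by decreasing weight. Summation by parts then gives $\mu\cdot q^\pi\le\mu\cdot q$. By the separating hyperplane theorem, $q$ dominates a convex combination of the $q^\pi$. The same combination of the $\theta^\pi$ has the required properties.
\end{proof}

Next we show that very small errors in the flow value and the energies can be exchanged for time.

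\begin{lemma}\label{lem:repair}
Let $x$ be a flow of value at least $B/(1+\xi)$. Suppose that $(x,q)$ satisfies \eqref{eq:plan} with duration $T'\le2R$, and that $q(O_v)\le(1+\xi)A_v$ for all $v$. Then a plan of duration $(1+\eps)^2T'$ for $A$ can be found in $O(m)$ operations.
\end{lemma}
\begin{proof}
Multiply $x$, $q$ and $T'$ by $1+\xi$, and then scale $x$ down to value $B$. Now \eqref{eq:plan} holds with $T''=(1+\xi)T'\le3R$, and $q(O_v)\le(1+3\xi)A_v$. Condition \eqref{eq:plan} is equivalent to
\[
q(S)-x(S)\ge\sum_{i\ge2}\frac{x(S)^i}{i!\,(T'')^{i-1}} .
\]
It therefore holds for the duration $(1+\eps)T''\le(1+\eps)^2T'$ with the smaller energies $q'_e=x_e+(q_e-x_e)/(1+\eps)$.

It remains to check a node with $q(O_v)>A_v$. Some $e\in O_v$ has $q_e\ge A_v/R$, so $b=q_e/T''\ge1/(3R^3)$. Using $b-\ln(1+b)\ge b^2/(2+2b)$, we get
\[
q_e-x_e\ge\frac{q_e\,b}{2+2b}\ge\frac{A_v}{8R^4}.
\]
As $\eps/(1+\eps)\ge1/(2R)$, this edge saves at least $A_v/(16R^5)\ge3\xi A_v$. Hence $q'(O_v)\le A_v$.
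\end{proof}

We now group the levels into bands. Let $u_0=0$ and $u_j=\frac\xi2(1+\eps)^{j-1}$ for $j\ge1$. Let $J=O(\eps^{-1}\log R)$ be the least index with $u_J\ge\ln(1+R^3)$. For $0\le j<J$, band $j$ is the interval $[u_j,u_{j+1})$, and its excess cost per nat is $c_j=\ee^{u_j}-1\le R^3$.

The \emph{band network} has the following arcs, for all nodes $v\ne d$, channels $C$ and bands $j$:
\begin{itemize}
\item a battery arc $v\to v'$ of capacity $A_v$;
\item a band arc $v'\to(v,j)$ of capacity $2R$;
\item for each $e\in O_v\cap C$, an edge arc $(v,j)\to(C,j)$ of capacity $2R$;
\item a channel arc from $(C,j)$ to the receiver of $C$, of capacity $T(u_{j+1}-u_j)$;
\item a single return arc $d\to s$ of capacity $2R$.
\end{itemize}
It is strongly connected, has $M=O(mJ)$ arcs, and has capacities in $[R^{-9},R^2]$. A circulation $y$ is \emph{feasible} if it is nonnegative and respects the capacities. Write $y_v$, $y_{v,j}$, $y_{e,j}$ and $y_{\mathrm{ret}}$ for its flows on the battery, band, edge and return arcs. Define
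\[
W_v=\sum_jc_jy_{v,j},\quad Z_v=A_v-y_v,\quad h=B-y_{\mathrm{ret}} .
\]
Thus $W_v$ is the excess energy at $v$, $Z_v$ is the energy left to pay for it, and $h$ is the undelivered data.

\begin{lemma}\label{lem:band}
(a) If $\tau(A)\le T$, there is a feasible circulation with $h=0$ and $W_v\le Z_v$ for all $v\ne d$.

(b) From a feasible circulation with $h\le\xi B/2$ and $W_v\le(1+\eps)^3Z_v$ for all $v\ne d$, a plan of duration $(1+\eps)^6T$ for $A$ can be found in $O(M)$ operations.
\end{lemma}
\begin{proof}
(a) Take a plan of duration $T$. Each channel has $x(C)/T\le\ln(1+R^3)\le u_J$. With the functions from Lemma~\ref{lem:levels}, set $y_{e,j}=T\int_{u_j}^{u_{j+1}}\theta_e$, and determine the other arc flows by conservation. The channel arcs respect their capacities because $\sum_e\theta_e\le1$. Moreover,
\[
y_v+W_v=\sum_{e\in O_v}\sum_j\ee^{u_j}y_{e,j}\le q(O_v)\le A_v .
\]
This gives $W_v\le Z_v$, and with $B\le R$ it gives the other capacity constraints.

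(b) Let $\lambda=(1+\eps)^4$ and $T'=\lambda T\le2R$. On the interval $[u_j/\lambda,u_{j+1}/\lambda)$, set $\theta_e=y_{e,j}/(T(u_{j+1}-u_j))$. These functions sum to at most $1$ on each channel. By Lemma~\ref{lem:levels}, condition \eqref{eq:plan} holds with duration $T'$ for
\[
x_e=\sum_jy_{e,j},\qquad q_e=\sum_j\ee^{u_{j+1}/\lambda}y_{e,j} .
\]
For $j\ge1$ we have $u_{j+1}/\lambda=u_j/(1+\eps)^3$, so convexity gives $\ee^{u_{j+1}/\lambda}-1\le c_j/(1+\eps)^3$. For $j=0$ we have $\ee^{u_1/\lambda}-1\le\xi$. Therefore
\[
q(O_v)\le y_v+\frac{W_v}{(1+\eps)^3}+\xi y_v\le(1+\xi)A_v .
\]
The value of $x$ is at least $(1-\xi/2)B\ge B/(1+\xi)$, and Lemma~\ref{lem:repair} applies.
\end{proof}

\section{Almost-Linear Time Algorithm for an Arbitrary Network}\label{sec:solver}
We find the circulation required by Lemma~\ref{lem:band}(b) by reducing a potential along minimum-ratio cycles. This method, including the lazy updating of gradients and lengths, is due to Chen et al.\ \cite{CKLPPS}. Steep penalties for violated constraints are standard in approximate linear programming \cite{Young}. The additional difficulty here is that the budget $Z_v$ for the excess is itself a variable, of unknown scale.

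\subsection{Minimum-ratio cycles}
A \emph{signed circulation} $\Delta$ is any real arc vector that satisfies flow conservation. For lengths $\ell>0$, let $\|\Delta\|_\ell=\sum_a\ell_a|\Delta_a|$. We use the fully dynamic minimum-ratio cycle solver of Chen, Kyng, Liu, Meierhans and Probst Gutenberg, in which flows are read and monitored through dynamic trees as in \cite{CKLPPS}. We state it with its quality and step-size parameters fixed for our purpose. A simpler construction of the underlying data structure is given in \cite{KMPS}.

\begin{lemma}[{\cite[Section 3]{CKLMP}}]\label{lem:ds}
There are $\kappa=M^{-o(1)}\le1$ and a deterministic data structure with the following properties. It is initialized with a graph with $M$ arcs, a circulation $y$, lengths $\ell$, gradients $g$ and a number $\eta>0$. The values $\ell_a^{\pm1}$, $|g_a|$ and $\eta^{\pm1}$ must stay bounded by $M^{O(1)}$. It supports reading the flow on an arc, updating the length and gradient of an arc, and an operation \textsc{Step}, which does one of the following.
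\begin{enumerate}
\item It correctly declares that no signed circulation $\Delta\ne0$ has $g\cdot\Delta\le-\frac18\|\Delta\|_\ell$.
\item It adds to $y$ a signed circulation $\Delta$ with $\|\Delta\|_\ell\le\eta$ and $g\cdot\Delta\le-\kappa\eta$. It then returns a list that includes every arc $a$ whose flow has changed by at least $\eta/\ell_a$ since its last update.
\end{enumerate}
If listed arcs are updated before the next \textsc{Step}, then $k$ calls of \textsc{Step} list $kM^{o(1)}$ arcs in total, and any $k$ operations take time $(M+k)M^{o(1)}$.
\end{lemma}

\subsection{Potential and algorithm}
Each arc has two \emph{slacks}: its flow, and its capacity minus its flow. In particular, $Z_v$ is a slack. Put $Q=3MR^{10}$ and $\nu=Q^{-2}$, and let $K=O(\eps^{-1}\log Q)$ be the least integer with $(1+\eps)^K\ge Q^6$. When $h$ and all $2M$ slacks $z$ are positive, define
\begin{align}
f_v&=W_v\Bigl(\frac{W_v}{(1+\eps)^2Z_v}\Bigr)^{K},\nonumber\\
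\Phi&=16M\ln\frac{4h}{\xi B}+\sum_z\Bigl(\ln\frac Qz+\frac\nu z\Bigr)+\sum_{v\ne d}f_v .\label{eq:pot}
\end{align}
The derivative $g_a(y)=\partial\Phi/\partial y_a$ is the sum of the following terms:
\begin{itemize}
\item $\mp1/z$ and $\mp\nu/z^2$ for each slack $z$ of $a$, with the minus sign for the slack $y_a$;
\item $(K+1)f_vc_j/W_v$, if $a$ is the band arc into $(v,j)$;
\item $Kf_v/Z_v$, if $a$ is the battery arc of $v$;
\item $-16M/h$, if $a$ is the return arc.
\end{itemize}
Let $\ell_a(y)$ be the sum of the absolute values of these terms, with the leading factors $K+1$ and $K$ omitted. The battery arc and the $J$ band arcs of a node form a \emph{group}, and every other arc is a group by itself. Both $g_a$ and $\ell_a$ depend only on the flows in the group of $a$.

To obtain a starting point, fix an out-tree and an in-tree of the band network, both rooted at $s$. Complete each arc to a closed walk through $s$ using these trees. The sum of the $M$ walks has entries in $[1,3M]$, and subtree sums compute it in $O(M)$ operations. Let $y^0$ be this sum divided by $Q$. Its flows are at most $R^{-10}$, and all its slacks are at least $1/Q$. It also satisfies $B/2\le h\le B$ and $W_v\le R^{-7}\le Z_v$.

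\begin{algo}{\Static}
\textbf{Step I:} Build the band network. Set $\eta=\kappa/(160(K+1)^2)$ and $y=\tilde y=y^0$. Initialize the data structure with $\tilde g=g(\tilde y)$ and $\tilde\ell=\ell(\tilde y)$.

\textbf{Step II:} If $h(y)\le\xi B/2$, return the plan given by Lemma~\ref{lem:band}(b).

\textbf{Step III:} Call \textsc{Step}. If it declares that there is no suitable circulation, report $\tau(A)>T$ and stop.

\textbf{Step IV:} On every group that contains a listed arc, set $\tilde y=y$, and update $\tilde g=g(\tilde y)$ and $\tilde\ell=\ell(\tilde y)$. Go to Step~II.
\end{algo}

The first term of $\Phi$ drives the flow value towards $B$. The second enforces the capacities exactly, and the third keeps $W_v$ from exceeding $Z_v$ by more than a factor $(1+\eps)^3$. The vector $\tilde y$ is a stored approximation to $y$, and need not be a circulation.

\begin{theorem}\label{thm:static}
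Let $0<\eps\le1/10$. Suppose that $1/\eps$, $B^{\pm1}$, $T^{\pm1}$ and $A_v^{\pm1}$, for $A_v\ne0$, are at most $m^{O(1)}$. When run with $\eps/8$ in place of $\eps$, \Static{} either returns a plan of duration $(1+\eps)T$ for $A$ or correctly reports that $\tau(A)>T$. It is deterministic and uses $m^{1+o(1)}\eps^{-4}$ operations.
\end{theorem}
\begin{proof}
Since $(1+\eps/8)^6\le1+\eps$, it suffices to analyze the run with parameter $\eps$ and obtain duration $(1+\eps)^6T$. We can take $R$, and hence $Q$, to be $m^{O(1)}$. By Lemmas~\ref{lem:descent} and~\ref{lem:witness} below, a report in Step~III is correct, the hypotheses of Lemma~\ref{lem:band}(b) hold when Step~II returns, and the number of calls of \textsc{Step} is
\[
O(MK^2\kappa^{-2}\log Q)=m^{1+o(1)}\eps^{-3}.
\]
Each listed arc causes at most $J+1$ reads and updates. Lemma~\ref{lem:ds} now gives the stated cost.
\end{proof}

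\begin{lemma}\label{lem:stable}
Let $h$ and all slacks be positive at $\tilde y$, and let $\tilde\ell_a|y_a-\tilde y_a|\le2\eta$ for all arcs $a$. Then $h$, the $W_v$ and the slacks at $y$ are between $1-2\eta$ and $1+2\eta$ times their values at $\tilde y$. Moreover,
\[
|g_a(y)-\tilde g_a|\le\frac\kappa{20}\tilde\ell_a,\qquad
|\ell_a(y)-\tilde\ell_a|\le\frac\kappa{20}\tilde\ell_a .
\]
\end{lemma}
\begin{proof}
The length of an arc is at least the reciprocal of each of its slacks, and the length of the return arc is at least $1/h$. Each $W_v$ is a nonnegative combination of slacks. This proves the first claim.

Every term of $g_a$ or $\ell_a$ is a constant times a product of at most $2K+2$ of these quantities and their reciprocals. It therefore changes by a factor between $(1-2\eta)^{2K+2}$ and $(1-2\eta)^{-(2K+2)}$, which differs from $1$ by at most $8(K+1)\eta$. The absolute values of the terms of $\tilde g_a$ sum to at most $(K+1)\tilde\ell_a$, and $8(K+1)^2\eta=\kappa/20$.
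\end{proof}

\begin{lemma}\label{lem:descent}
The algorithm calls \textsc{Step} $O(M\log Q/(\kappa\eta))$ times. Throughout the run, $y$ is feasible, $W_v\le(1+\eps)^3Z_v$ for all $v\ne d$, and the lengths and gradients satisfy the bounds required by Lemma~\ref{lem:ds}.
\end{lemma}
\begin{proof}
Step~IV ensures that $\tilde\ell_a|y_a-\tilde y_a|\le\eta$ before each call. Since $\|\Delta\|_{\tilde\ell}\le\eta$, Lemma~\ref{lem:stable} applies on the whole segment from $y$ to $y+\Delta$. Thus the slacks stay positive, and
\[
\Phi(y+\Delta)-\Phi(y)\le\tilde g\cdot\Delta+\frac\kappa{20}\|\Delta\|_{\tilde\ell}\le-\frac{\kappa\eta}2 .
\]
A call is made only when $h>\xi B/2$, and it reduces $h$ by less than half. Hence $h\ge\xi B/4$ always, and every term of \eqref{eq:pot} is nonnegative. Initially $f_v\le1$, so
\begin{align*}
\Phi(y^0)&\le16M\ln Q+2M(2\ln Q+1)+M\\
&\le23M\ln Q\le Q^2 .
\end{align*}
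This bounds the number of calls.

It also shows that $f_v\le Q^2$ and $\nu/z\le Q^2$ throughout. All slacks therefore lie in $[Q^{-4},Q]$, and $W_v\ge c_1Q^{-4}$, which gives the polynomial bounds on lengths and gradients. Finally,
\[
\Bigl(\frac{W_v}{(1+\eps)^2Z_v}\Bigr)^{K+1}\le\frac{f_v}{Z_v}\le Q^6\le(1+\eps)^{K+1},
\]
so $W_v\le(1+\eps)^3Z_v$.
\end{proof}

\begin{lemma}\label{lem:witness}
If $\tau(A)\le T$, the algorithm does not stop in Step~III.
\end{lemma}
\begin{proof}
Let $y^1$ be the circulation from Lemma~\ref{lem:band}(a), and put $y^*=(1-\xi/4)y^1+(\xi/4)y^0$. We mark quantities at $y^*$ by a star. Then $z^*\ge\xi/(4Q)\ge\nu$ for every slack, $W_v^*\le Z_v^*\le R$, and $0\le h^*\le\xi B/4$.

Let $y$ be the circulation at a call of \textsc{Step}, so that $h>\xi B/2\ge2h^*$. Set $\Delta=y^*-y\ne0$. We claim that
\begin{equation}\label{eq:witness}
g(y)\cdot\Delta+\tfrac14\|\Delta\|_{\ell(y)}\le0 ,
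\end{equation}
and bound the contribution of each part of $\Phi$ to the left side.

The first term of $\Phi$ contributes $-\frac34\cdot16M(1-h^*/h)\le-6M$.

A slack $z$ contributes
\[
\Bigl(1+\frac\nu z\Bigr)\Bigl(1-\frac{z^*}z+\frac14\Bigl|1-\frac{z^*}z\Bigr|\Bigr).
\]
This is nonpositive if $z\le z^*$. Otherwise $z>\nu$, and it is at most $5/2$. The slacks together contribute at most $5M$.

For a node $v$, put $\alpha=W_v^*/W_v$ and $\beta=Z_v^*/Z_v$. The penalty $f_v$ adds $f_v[(K+1)(\alpha-1)-K(\beta-1)]$ to $g\cdot\Delta$, and at most $f_v(\alpha+\beta+2)$ to $\|\Delta\|_\ell$. Its contribution is thus at most
\begin{equation}\label{eq:node}
f_v\Bigl[\bigl(K+\tfrac54\bigr)\alpha-\bigl(K-\tfrac14\bigr)\beta-\tfrac12\Bigr].
\end{equation}
If $W_v\ge(1+\eps)Z_v$, then $W_v^*\le Z_v^*$ gives $\beta\ge(1+\eps)\alpha$. Since $\eps K\ge6\ln Q\ge2$, we have $(1+\eps)(K-\frac14)\ge K+\frac54$, and \eqref{eq:node} is nonpositive. If instead $W_v<(1+\eps)Z_v$, then $f_v\alpha\le W_v^*(1+\eps)^{-K}\le RQ^{-6}$, and \eqref{eq:node} is at most $(K+2)RQ^{-6}\le1$. The nodes together contribute at most $M$, which proves \eqref{eq:witness}.

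By Lemma~\ref{lem:stable} and \eqref{eq:witness},
\[
\tilde g\cdot\Delta\le\Bigl(-\frac14\cdot\frac{19}{20}+\frac1{20}\Bigr)\|\Delta\|_{\tilde\ell}\le-\frac18\|\Delta\|_{\tilde\ell} .
\]
The first outcome in Lemma~\ref{lem:ds} therefore cannot occur.
\end{proof}

This also gives a running time bound for the max-flow problem of \cite{VP}, with no layering assumption.

\begin{corollary}
Consider any directed graph with channels as in \eqref{eq:mac}. Let the nonzero node power budgets lie in $[1/U,U]$ with $U=m^{O(1)}$, and let $\eps\in[1/U,1/10]$. A power allocation that achieves at least $(1+\eps)^{-2}$ times the maximum $s$--$d$ rate can be found deterministically in $m^{1+o(1)}\eps^{-4}$ operations.
\end{corollary}
\begin{proof}
The maximum rate is either zero or lies in $[1/(2U),U]$. Apply Theorem~\ref{thm:static} with $T=1$ and $A$ equal to the power budgets. If it fails for $B=1/(2U)$, the rate is zero. Otherwise, bisection on a geometric grid finds a value $B$ that succeeds while $(1+\eps)B$ fails. Running the plan for $B$ gives rate $B/(1+\eps)$ within the budgets, and the maximum rate is below $(1+\eps)B$.
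\end{proof}

\section{Conclusions}\label{sec:conc}
For online delay minimization over EH networks with unlimited batteries, the worst-case ratio $2$ refines to $2-\varphi$, and randomization does not improve this bound. With full-duplex nodes, unit-gain Gaussian channels and polynomially bounded parameters, the bound can be approached within any fixed $\delta>0$ in almost-linear total time, with every energy constraint met exactly. Our running time analysis uses the fact that the linear part of the energy of a node is its total outflow. We leave open whether a similar running time is possible with unequal link gains, or with polylogarithmic dependence on $1/\delta$.

\end{document}
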